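# Saturated Interaction Experiments: Rate-Optimal Risk with the Fewest Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026) proves that $k$ supported Möbius effects can be identified from exactly $k$ configurations, and computes the noisy risk of one design that attains this count. We study how far that risk can be lowered without adding a configuration. For $m$ interventions and any fixed interaction order $q$, we construct an exactly saturated design whose total risk after $N$ runs is $O_q(m^q/N)$. Li's design has risk $\Omega_q(m^{2q}/N)$, and no adaptive experiment on any number of configurations beats the new rate. When $m$ is a power of two, the new information matrix dominates that of every permutation-invariant design up to a constant. The configurations are indexed by subspaces of a binary vector space, and their exact count follows from Kovács's theorem on matrix semigroups. We then show that the conclusion fails for general supports. For some supports of size $k$, every saturated design loses a factor of order $(k/\log k)^{1/3}$, whatever its configurations and replication weights.

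## 1 Introduction

A factorial experiment has two costs. One is the number of distinct configurations that must be implemented. The other is the number of noisy runs distributed among them.

The optimizer interaction calculus of Li (2026) treats both. For an effect support $\mathcal K$, its Theorem 1(v) shows that exactly $|\mathcal K|$ configurations are needed and that querying $\mathcal D=\mathcal K$ suffices. Its Theorem 4(v) optimizes the replication of that design. The configurations themselves are not optimized.

This leaves a *compatibility question*: can an experiment with exactly $|\mathcal K|$ configurations be statistically competitive with every other experiment? We answer it positively for every fixed interaction order and negatively for general supports. For order $q$, put $N_q=\sum_{j\le q}\binom mj$. The comparison is as follows.

| Experiment | Configurations | Risk times number of runs |
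|---|---|---|
| $\mathcal D=\mathcal K$ (Li, 2026) | $N_q$ | $\Omega_q(m^{2q})$ |
| Volume sampling (Nikolov et al., 2019) | $N_q+e$ | $O_q\big(m^q+m^{2q}/(e+1)\big)$ |
| Theorem 1 | $N_q$ | $O_q(m^q)$ |
| Any adaptive experiment | unrestricted | $\Omega_q(m^q)$ |

**Contributions.**

1. For every fixed $q$ and every $m\ge q$, we construct an exactly saturated design with total risk within a constant of the unrestricted optimum. For order two and $m$ a power of two, we give the design and its inverse in closed form, with asymptotic loss at most four.
2. We prove a matrix inequality that covers all symmetric design criteria at once. Its loss is constant when $m$ is a power of two and polylogarithmic for every $m$.
3. We prove a polynomial lower bound on the price of saturation for general supports. Hence the first result cannot follow from a rounding theorem valid for all supports.

**Scope.** Responses are scalar, the support is known, and runs have independent noise of equal variance. As in Li's theorem, replication weights are continuous; we also bound the risk without replication. Constants may depend on $q$.

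## 2 Related Work and Position

**Saturated factorial designs.** Möbius effects are the baseline parameterization of a factorial model (Mukerjee and Tang, 2012). An orthogonal saturated design of order $q$ would be an orthogonal array of strength $2q$ attaining Rao's bound, and such arrays are exceptional. Dual BCH codes use about $q!$ times the minimum number of runs. For $q=2$, Kerdock codes approach the minimum but retain a surplus (Hedayat et al., 1999). Rechtschaffner (1967) gives an exactly saturated order-two series; like Li's design, it places almost all runs near one corner. Eendebak and Schoen (2017) find efficient designs computationally for small $m$. We know of no earlier exactly saturated family with bounded loss in total risk for all fixed orders.

**General rounding.** Nikolov et al. (2019) round an optimal design for $k$ parameters to $k+e$ runs, losing at most $(k+e)/(e+1)$ in total risk. Spectral sparsification (Batson et al., 2012) gives constant-factor matrix guarantees with a proportional surplus of points. With no surplus, Dolbeault and Chkifa (2023) obtain a squared stability factor of order $k^2$.

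**Well-conditioned square matrices.** The closest earlier work is Dong and Rudelson (2022). Their approximately Hadamard matrices settle order one for every $m$, in a stronger two-sided and unweighted form. They also show that random frames of subexponential size contain no basis of bounded condition number. Our lower bound adapts their conditioning and union-bound argument. It must additionally handle arbitrary weights, total risk, and exponentially many dependent candidate rows.

**Algebraic inputs.** We use the theorem of Kovács (1992) on singular matrices. Kuhn (2015) developed the resulting decompositions indexed by subspaces. The passage from powers of two to all $m$ uses the sparse-grid formula of Smolyak (1963).

## 3 Three Equations for Saturated Experiments

### 3.1 Response

Identify a configuration with $u\in\{0,1\}^m$. A response supported on $\mathcal K\subseteq2^{[m]}$ is

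$$F(u)=\sum_{T\in\mathcal K}\zeta_T\prod_{i\in T}u_i=x(u)^\top\zeta. \tag{1}$$

Write $|F|=\|\zeta\|_2$. The order-$q$ support is $\mathcal K_q=\{T:|T|\le q\}$, of size $N_q$.

### 3.2 Information and risk

A design is a probability measure $\xi$ on configurations. Define

$$\mathcal I(\xi)=\sum_u\xi(u)\,x(u)x(u)^\top,\qquad R(\xi)=\operatorname{tr}\mathcal I(\xi)^{-1}, \tag{2}$$

with $R=\infty$ when $\mathcal I$ is singular. With $N\xi(u)$ runs at $u$ and noise variance $\sigma^2$, least squares has total risk $\sigma^2R(\xi)/N$. Put $R^\star(\mathcal K)=\inf_\xi R(\xi)$ and $\|F\|_\xi^2=\sum_u\xi(u)F(u)^2$. A design is *exchangeable* if it is invariant under permutations of the interventions.

### 3.3 Saturation

A set $\mathcal D$ is *saturated* if $|\mathcal D|=|\mathcal K|$ and the matrix $X$ with rows $x(v)^\top$, $v\in\mathcal D$, is invertible. Let $L_v$ be the supported response equal to one at $v$ and zero elsewhere on $\mathcal D$. Its effects form a column of $X^{-1}$. For designs on $\mathcal D$,

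$$R(\xi)=\sum_{v\in\mathcal D}\frac{|L_v|^2}{\xi(v)},\qquad \min_\xi R(\xi)=\Big(\sum_{v\in\mathcal D}|L_v|\Big)^2. \tag{3}$$

The second identity is Li's Cauchy–Schwarz allocation applied to an arbitrary saturated set. For $\mathcal D=\mathcal K$, the matrix $X$ is unitriangular. Thus $|L_v|\ge1$, and every allocation has $R(\xi)\ge|\mathcal K|^2$.

The following standard bound makes $R^\star$ the right benchmark. It is proved in Appendix A.

**Proposition 1 (Adaptive risk floor).** Under independent $N(0,\sigma^2)$ noise, every adaptive randomized procedure with $N$ runs has worst-case total risk at least $\sigma^2R^\star(\mathcal K)/N$. Moreover,

$$R^\star(\mathcal K_q)\ge\sum_{j\le q}4^j\binom mj\ge N_q.$$

## 4 Rate-Optimal Saturation at Every Fixed Order

**Theorem 1 (Saturated order-$q$ designs).** For every $q\ge1$ there is a constant $C_q$ with the following property. Let $m\ge q$ have $s$ ones in its binary expansion. There is a saturated set $\mathcal D$ for $\mathcal K_q$, and a design $\xi$ on it, such that:

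(i) *Total risk.*
$$R(\xi)\le C_qN_q\le C_qR^\star(\mathcal K_q).$$

(ii) *Information domination.* For every exchangeable design $\eta$,
$$\mathcal I(\eta)\preceq C_qs^{2q}\,\mathcal I(\xi),\qquad\text{and also}\qquad I\preceq C_qs^{2q}\,\mathcal I(\xi).$$

(iii) *No replication.* One run at each configuration gives total risk
$$\sigma^2\|X^{-1}\|_{\mathrm F}^2\le C_qs^{2q}\sigma^2.$$

The proof is in Appendix B. Part (i) has no dependence on $s$. In the other parts, $s\le1+\log_2m$, with $s=1$ for powers of two. By Proposition 1, every experiment with $N_q$ runs has risk at least $\sigma^2$, so (iii) is optimal up to a constant for powers of two.

**The construction.** For $m=2^n$, label the interventions by $\mathbb F_2^n$. Each selected configuration switches intervention $i$ on according to a Boolean function of at most $q$ linear forms in $i$. Its Walsh spectrum therefore spans a subspace of dimension $d\le q$, and it receives weight proportional to $m^{-d}$. A finite list of seed functions, independent of $m$, is copied to every such subspace. In Walsh coordinates, recovery splits into triangular systems of bounded size.

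**All symmetric criteria.** Consider any nonnegative information criterion that is concave, monotone, positively homogeneous, and invariant under relabeling the interventions. This includes the A-, D-, and E-criteria. Averaging over permutations shows that an exchangeable design is optimal. Part (ii) therefore gives efficiency at least $1/(C_qs^{2q})$ for all these criteria simultaneously.

**Exact order-two example.** Let $G=\mathbb F_2^n$ and $m=2^n\ge4$. Query:

- the empty set and $G$;
- every affine hyperplane $H_a^t=\{i:a\cdot i=t\}$, where $a\ne0$ and $t\in\{0,1\}$;
- every codimension-two affine subspace that misses the origin.

The last sets have the form $E_{a,b}=\{i:a\cdot i=0,\ b\cdot i=1\}$ with $a,b$ independent, and $E_{a,b}=E_{a,a+b}$. The total count is $2+2(m-1)+\binom{m-1}2=N_2$.

Put $y_a=m^{-1}\sum_iu_i(-1)^{a\cdot i}$. The inverse of the design is

$$
\begin{aligned}
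L_\varnothing&=(1-2y_0)(1+3u_0-4y_0), & L_G&=u_0(2y_0-1),\\
L_{H_a^0}&=2u_0y_a, & L_{H_a^1}&=2y_a(1+u_0-4y_0),\\
L_{E_{a,b}}&=-8y_a(y_b+y_{a+b}).
\end{aligned}\tag{4}
$$

Optimal replication gives $R\le(32+o(1))m^2$, as verified in Appendix B.7. The adaptive floor is $8m(m-1)$, while $\mathcal D=\mathcal K_2$ has $R\ge m^4/4$.

## 5 The Price of Saturation for General Supports

**Theorem 2 (Polynomial saturation loss).** For every sufficiently large $k$, there is a support $\mathcal K$ of $k$ effects on $\lceil64k\log k\rceil$ interventions such that every design $\xi$ on $k$ configurations satisfies

$$R(\xi)\ge\frac1{6400}\Big(\frac{k}{\log k}\Big)^{1/3}R^\star(\mathcal K).$$

The proof is in Appendix C. The configurations may be chosen anywhere in the cube, with full knowledge of $\mathcal K$, and may be replicated arbitrarily.

**Exact and approximate saturation.** By the bound of Nikolov et al. (2019), the same supports admit designs on $\lceil(1+\varepsilon)k\rceil$ configurations with loss at most $1+1/\varepsilon$. Removing this small surplus costs a power of $k$. Efficient nearly saturated designs therefore do not imply efficient saturated ones.

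## 6 Discussion, Boundaries, and Conclusion

**What is complete.** For fixed $q$ and every $m\ge q$, the best total risk at minimum configuration count is $\Theta_q(\sigma^2m^q/N)$. Additional configurations and adaptivity improve only the constant.

**Remaining gaps.** We have not optimized $C_q$, and we do not know whether the factor $s^{2q}$ can be removed. The worst saturation loss over supports of size $k$ lies between order $(k/\log k)^{1/3}$ and $k$. The supports in Theorem 2 consist of high-order effects, so the question remains open for general hierarchical supports.

**Conclusion.** For fixed-order models, Li's configuration count is compatible with the optimal statistical rate, and moving the configurations reduces the risk by a factor of order $m^q$. For arbitrary supports, minimum count and optimal rate can be incompatible.

## 7 Reproducibility Statement

All new claims are proved in the appendices, and none relies on computation. Beyond elementary inequalities, the proofs use Kovács's theorem, Talagrand's convex concentration inequality, and the matrix Chernoff bound. Each is stated where it is used.

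## References

- J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
- X. Dong and M. Rudelson. Approximately Hadamard matrices and Riesz bases in random frames. arXiv:2207.07523, 2022.
- P. T. Eendebak and E. D. Schoen. Two-level designs to estimate all main effects and two-factor interactions. *Technometrics* 59, 2017.
- A. S. Hedayat, N. J. A. Sloane, and J. Stufken. *Orthogonal Arrays: Theory and Applications*. Springer, 1999.
- L. G. Kovács. Semigroup algebras of the full matrix semigroup over a finite field. *Proc. Amer. Math. Soc.* 116:911–919, 1992.
- N. J. Kuhn. Generic representation theory of finite fields in nondescribing characteristic. *Adv. Math.* 272, 2015. arXiv:1405.0318.
- Z. Li. Causal optimizer interaction calculus: hidden geometric relaxation and identifiable interventions. arXiv:2607.07206, 2026.
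- R. Mukerjee and B. Tang. Optimal fractions of two-level factorials under a baseline parameterization. *Biometrika* 99, 2012.
- A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- R. L. Rechtschaffner. Saturated fractions of $2^n$ and $3^n$ factorial designs. *Technometrics* 9, 1967.
- S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.
- M. Talagrand. A new look at independence. *Ann. Probab.* 24, 1996.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A. Proof of the Adaptive Risk Floor

Give $\zeta$ the prior $N(0,\lambda^{-1}I)$, and let $\widehat\xi$ be the empirical design. Given the past, the choice of a configuration does not depend on $\zeta$. The posterior is therefore Gaussian with precision $\lambda I+N\sigma^{-2}\mathcal I(\widehat\xi)$.

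Fix $\varepsilon>0$ and let $\xi_0$ be uniform on the cube. For small $\lambda$, we have $\lambda I\preceq\varepsilon N\sigma^{-2}\mathcal I(\xi_0)$. The precision is then at most $(1+\varepsilon)N\sigma^{-2}$ times the information matrix of $(\widehat\xi+\varepsilon\xi_0)/(1+\varepsilon)$. Thus the Bayes risk is at least $\sigma^2R^\star/((1+\varepsilon)N)$. Let $\varepsilon\to0$.

For $|T|\le q$, the response $F=\prod_{i\in T}(2u_i-1)$ has $\zeta_T=2^{|T|}$ and $\|F\|_\xi=1$ for every $\xi$. Cauchy–Schwarz gives $(\mathcal I(\xi)^{-1})_{TT}\ge4^{|T|}$. Summing over $T$ finishes the proof. ∎

## Appendix B. Proof of the Saturated Design Theorem

Throughout, $C$ denotes a constant depending only on $q$, whose value may change. Sections B.1–B.5 treat $m=2^n$, $n\ge0$, and all orders $0\le j\le q$.

### B.1 Walsh coordinates

Let $G=\mathbb F_2^n$ and $\chi_c(i)=(-1)^{c\cdot i}$. For $z:G\to\mathbb R$, put

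$$y_c(z)=\frac1m\sum_{i\in G}z(i)\chi_c(i),\qquad\text{so that}\qquad z=\sum_cy_c(z)\chi_c.$$

The $y_c$ are linear coordinates on $\mathbb R^G$. The *spectrum* of $z$ is $\{c:y_c(z)\ne0\}$. A response has order at most $j$ exactly when it is the restriction to the cube of a polynomial of degree at most $j$ in these coordinates.

For a tuple $\mathbf c=(c_1,\dots,c_r)$, write $y_{\mathbf c}=\prod_ty_{c_t}$, and let $\langle\mathbf c\rangle$ be its span. The empty tuple has product $1$ and span $\{0\}$. For a subspace $U\subseteq G$, define

$$\Omega_U=\{u\in\{0,1\}^G:\text{the spectrum of }u\text{ lies in }U\},$$

$$W_U^j=\operatorname{span}\{y_{\mathbf c}:\ r\le j,\ \langle\mathbf c\rangle=U\}.$$

Then $W_U^j=\{0\}$ when $\dim U>j$. If $U\not\subseteq V$, every monomial of $W_U^j$ has a factor $y_c$ with $c\notin V$. Hence

$$P\in W_U^j,\quad U\not\subseteq V\quad\Longrightarrow\quad P=0\text{ on }\Omega_V. \tag{5}$$

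Write $\Omega_d$ and $W_d^j$ for these objects when $U=G=\mathbb F_2^d$. For each $d$-dimensional $U\subseteq G$, fix a basis $b_1,\dots,b_d$ and put $\rho_U(i)=(b_t\cdot i)_{t\le d}$. This linear map is onto $\mathbb F_2^d$, and $\chi_e\circ\rho_U=\chi_{\sum_te_tb_t}$. Thus $g\mapsto g\circ\rho_U$ is a bijection $\Omega_d\to\Omega_U$ that only relabels Walsh coefficients.

We use this bijection to identify $(\Omega_U,W_U^j)$ with $(\Omega_d,W_d^j)$. Each coordinate of $g\circ\rho_U$ is a coordinate of $g$. So a response of order at most $j$ restricts to a function of order at most $j$ in $g$.

### B.2 The vanishing lemma

We use the following case of Kovács (1992); see also Kuhn (2015, Theorem 2.1).

> For $d\ge1$, the real semigroup algebra of singular $d\times d$ matrices over $\mathbb F_2$ has a unit. In particular, there are real numbers $e_\alpha$, indexed by singular matrices, such that $\sum_\alpha e_\alpha[\beta\alpha]=[\beta]$ as formal sums, for every singular $\beta$.

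**Lemma 1.** Suppose $F$ has order at most $j$ and vanishes on $\Omega_V$ for every $V\subsetneq U$. Then $F$ agrees on $\Omega_U$ with an element of $W_U^j$.

*Proof.* By B.1, assume $U=G=\mathbb F_2^d$. Let $P$ be a polynomial of degree at most $j$ representing $F$. If $d=0$, then $P\in W_0^j$ already. Otherwise define, for real $z$,

$$Q(z)=P(z)-\sum_\alpha e_\alpha P(z\circ\alpha).$$

This polynomial has degree at most $j$.

If $g$ is Boolean, then $g\circ\alpha$ is Boolean with spectrum in the proper subspace $\operatorname{im}\alpha^\top$. Hence $P(g\circ\alpha)=0$, and $Q=F$ on the cube.

Now let $z$ be any real function with spectrum in a proper subspace $V$. It is invariant under translation by $V^\perp\ne\{0\}$. If $\beta$ is a linear projection with kernel $V^\perp$, then $\beta$ is singular and $z=z\circ\beta$. Kovács's identity gives

$$\sum_\alpha e_\alpha P(z\circ\alpha)=\sum_\alpha e_\alpha P(z\circ\beta\alpha)=P(z\circ\beta)=P(z).$$

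So $Q$ vanishes on the entire real coordinate subspace $\{y_c=0\text{ for }c\notin V\}$. It therefore has no monomial whose indices all lie in $V$. This holds for every proper $V$, so $Q\in W_d^j$. ∎

### B.3 Seeds and the exact count

Choose a maximal set $S_d^j\subseteq\Omega_d$ whose evaluation functionals on $W_d^j$ are linearly independent. It is empty for $d>j$. Independence on $W_d^{j-1}$ implies independence on $W_d^j$, so these sets can be chosen increasing in $j$. Take $S_0^0=\{0\}$.

By independence, there are polynomials $P_g\in W_d^j$ with $P_g(g')=\mathbf 1\{g=g'\}$ for $g,g'\in S_d^j$. By maximality, an element of $W_d^j$ that vanishes on $S_d^j$ vanishes on $\Omega_d$. These finitely many choices depend only on $q$.

Copy the seeds and polynomials to every subspace $U$. This gives sets $S_U^j\subseteq\Omega_U$ and polynomials $P_v\in W_U^j$ for $v\in S_U^j$. Put

$$\mathcal D^j=\bigcup_US_U^j,\qquad\text{so that}\qquad\{0\}=\mathcal D^0\subseteq\dots\subseteq\mathcal D^q.$$

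Since $P_v(v)=1$, equation (5) shows that the spectrum of $v\in S_U^j$ spans exactly $U$. The union is therefore disjoint. Write $d(v)=\dim U$.

**Lemma 2.** The set $\mathcal D^j$ is saturated for $\mathcal K_j$. The functions $P_v$, $v\in\mathcal D^j$, form a basis of the responses of order at most $j$.

*Proof.* Order $\mathcal D^j$ by increasing $d(v)$. By (5), the matrix $(P_v(w))_{v,w}$ is unitriangular. The $P_v$ are thus independent on the cube, and $|\mathcal D^j|\le N_j$.

Conversely, let $F$ have order at most $j$ and vanish on $\mathcal D^j$. We show by induction on $\dim U$ that $F=0$ on every $\Omega_U$. By the induction hypothesis and Lemma 1, $F$ agrees on $\Omega_U$ with an element of $W_U^j$. That element vanishes on $S_U^j$, and hence on $\Omega_U$.

Taking $U=G$ gives $F=0$. Restriction to $\mathcal D^j$ is therefore injective, so $|\mathcal D^j|\ge N_j$. ∎

### B.4 Two norm estimates

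**Lemma 3.** Let $\eta$ be exchangeable, $r,r'\le q$, and $\mathbf c\in G^r$. Then

$$\sum_{\mathbf c'\in G^{r'}}\big|\mathbb E_\eta\,y_{\mathbf c}y_{\mathbf c'}\big|\le C\,m^{-\dim\langle\mathbf c\rangle}.$$

*Proof.* The moment $\mathbb E_\eta\prod_{t\le r+r'}u(i_t)$ lies in $[0,1]$ and depends only on which indices $i_t$ coincide. Assign the value zero to coincidence patterns that cannot occur. Möbius inversion on the partitions of $\{1,\dots,r+r'\}$ gives numbers $\kappa_\pi$, with $|\kappa_\pi|\le C$, such that

$$\mathbb E_\eta\prod_tu(i_t)=\sum_\pi\kappa_\pi\,\mathbf 1\{(i_t)\text{ is constant on each block of }\pi\}.$$

Character orthogonality yields

$$\mathbb E_\eta\,y_{\mathbf c}y_{\mathbf c'}=\sum_\pi\kappa_\pi\,m^{|\pi|-r-r'}\,\mathbf 1\{(\mathbf c,\mathbf c')\text{ sums to zero on each block of }\pi\}.$$

Fix $\pi$, and suppose that exactly $h$ of its blocks lie within the first $r$ positions. If $\pi$ contributes, these blocks give $h$ independent linear relations among $c_1,\dots,c_r$. Thus $\dim\langle\mathbf c\rangle\le r-h$.

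The other $|\pi|-h$ blocks impose equations on disjoint nonempty sets of entries of $\mathbf c'$. These equations have $m^{r'-|\pi|+h}$ solutions. The total contribution of $\pi$ is at most $Cm^{h-r}\le Cm^{-\dim\langle\mathbf c\rangle}$. There are at most $C$ partitions. ∎

Let $\eta_0$ be the exchangeable law obtained by drawing $p$ uniformly from $[0,1]$ and then drawing independent Bernoulli$(p)$ coordinates.

**Lemma 4.** For every $m$, every $F$ of order at most $q$ satisfies $|F|^2\le C\|F\|_{\eta_0}^2$.

*Proof.* Expand $F=\sum_{|T|\le q}g_T(p)\prod_{i\in T}(u_i-p)$. Each $g_T$ is a polynomial of degree at most $q$, and $g_T(0)=\zeta_T$. Orthogonality under each product law gives

$$\|F\|_{\eta_0}^2=\sum_T\int_0^1[p(1-p)]^{|T|}g_T(p)^2\,dp\ \ge\ \sum_T\int_0^1[p(1-p)]^qg_T(p)^2\,dp.$$

The last integral is a squared norm on a space of dimension $q+1$. It is therefore at least $g_T(0)^2/C$. ∎

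### B.5 Information domination for powers of two

Let $\xi^j$ be the design on $\mathcal D^j$ proportional to $m^{-d(v)}$. There are at most $m^d$ subspaces of dimension $d$, so $\sum_vm^{-d(v)}\le C$.

**Lemma 5.** For $F$ of order at most $j$ and every exchangeable $\eta$,

$$\|F\|_\eta\le C\|F\|_{\xi^j}\qquad\text{and}\qquad|F|\le C\|F\|_{\xi^j}.$$

*Proof.* Write $F=\sum_va_vP_v$ by Lemma 2. For $\dim V\le j$, put $\mathcal D_V=\bigcup_{U\subseteq V}S_U^j$. Equation (5) gives the closed system

$$F(w)=\sum_{v\in\mathcal D_V}a_vP_v(w),\qquad w\in\mathcal D_V.$$

Its matrix is unitriangular and has size at most $C$. Its entries are bounded by $C$, because the seed polynomials are fixed and $|y_c|\le1$ on the cube. Its inverse therefore has norm at most $C$.

Expand each $P_v$ into monomials, representing each monomial by one tuple. A tuple spanning $V$ arises only from $v\in S_V^j$. Thus, on the cube,

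$$F=\sum_{\mathbf c}\theta_{\mathbf c}y_{\mathbf c},\qquad\theta_{\mathbf c}^2\le C\sum_{w\in\mathcal D_{\langle\mathbf c\rangle}}F(w)^2,$$

where the tuples have length at most $j$. Each $V$ is spanned by at most $C$ such tuples. Using $2|\theta_{\mathbf c}\theta_{\mathbf c'}|\le\theta_{\mathbf c}^2+\theta_{\mathbf c'}^2$ and Lemma 3,

$$\|F\|_\eta^2\le\sum_{\mathbf c}\theta_{\mathbf c}^2\sum_{\mathbf c'}|\mathbb E_\eta\,y_{\mathbf c}y_{\mathbf c'}|\le C\sum_{\dim V\le j}m^{-\dim V}\sum_{w\in\mathcal D_V}F(w)^2.$$

A subspace of dimension $d$ lies in at most $m^{\ell-d}$ subspaces of dimension $\ell$. Exchanging the sums gives

$$\|F\|_\eta^2\le C\sum_{w\in\mathcal D^j}m^{-d(w)}F(w)^2\le C\|F\|_{\xi^j}^2.$$

The second assertion follows by taking $\eta=\eta_0$ and applying Lemma 4. ∎

### B.6 Arbitrary numbers of interventions

Split the interventions into $s$ blocks whose sizes $m_1,\dots,m_s$ are distinct powers of two. On block $b$, take the sets $\mathcal D_b^j$ and designs $\xi_b^j$ constructed above.

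For any function $g$ on the cube of that block, let $\Pi_b^jg$ be its interpolant of order at most $j$ on $\mathcal D_b^j$. Put $\Delta_b^0=\Pi_b^0$ and $\Delta_b^j=\Pi_b^j-\Pi_b^{j-1}$. Define

$$\mathcal J=\Big\{\mathbf j\in\mathbb Z_{\ge0}^s:\sum_bj_b\le q\Big\},\qquad\mathcal D=\bigcup_{\mathbf j\in\mathcal J}\prod_b\mathcal D_b^{j_b},\qquad\mathcal S=\sum_{\mathbf j\in\mathcal J}\bigotimes_b\Delta_b^{j_b}.$$

**Saturation.** Put $\mathcal D_b^{-1}=\varnothing$. By nesting, $\mathcal D$ is the disjoint union of the products $\prod_b(\mathcal D_b^{j_b}\setminus\mathcal D_b^{j_b-1})$. Lemma 2 and Vandermonde's identity give

$$|\mathcal D|=\sum_{\mathbf j\in\mathcal J}\prod_b\binom{m_b}{j_b}=N_q.$$

Let $F=\prod_bF_b$ be a monomial with block degrees $r_b$, where $\sum_br_b\le q$. Then $\Delta_b^jF_b=0$ for $j>r_b$, and $\sum_{j\le r_b}\Delta_b^jF_b=F_b$. Hence $\mathcal SF=F$, and by linearity this holds for every response of order at most $q$.

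Since $\mathcal SF$ depends only on $F|_{\mathcal D}$, the set $\mathcal D$ is saturated. Moreover $L_v=\mathcal S\delta_v$, where $\delta_v$ is the indicator of $v$.

**Total risk.** Lemma 5 gives $|\Pi_b^j\delta_w|\le C\sqrt{\xi_b^j(w)}$. By Cauchy–Schwarz and $|\mathcal D_b^j|\le(2m_b)^j$,

$$\sum_w|\Delta_b^j\delta_w|\le Cm_b^{j/2}.$$

For $j=0$ this sum is exactly one. The norm $|\cdot|$ is multiplicative over disjoint blocks, and at most $q$ entries of $\mathbf j$ are nonzero. Therefore

$$\sum_{v\in\mathcal D}|L_v|\le C\sum_{\mathbf j\in\mathcal J}\prod_bm_b^{j_b/2}\le C\Big(1+\sum_b\sqrt{m_b}\Big)^q\le C(5\sqrt m)^q.$$

The last step sums a geometric series. Since $N_q\ge(m/q)^q$, equation (3) gives a design $\xi'$ on $\mathcal D$ with $R(\xi')\le CN_q$.

**Information domination.** Put $\nu_b^0=\xi_b^0$ and $\nu_b^j=(\xi_b^j+\xi_b^{j-1})/2$ for $j\ge1$. For an exchangeable law $\eta_b$ on block $b$, Lemma 5 gives

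$$\|\Delta_b^jg\|_{\eta_b}\le C\|g\|_{\nu_b^j},$$

with constant one when $j=0$. Norms of Hilbert-space operators multiply under tensor products. So, with $\nu^{\mathbf j}=\bigotimes_b\nu_b^{j_b}$,

$$\Big\|\Big(\bigotimes_b\Delta_b^{j_b}\Big)F\Big\|_\eta^2\le C\|F\|_{\nu^{\mathbf j}}^2$$

whenever $\eta$ is a product of exchangeable block laws. Every exchangeable $\eta$ is a mixture of such products, by conditioning on the number of ones in each block. The inequality thus holds for all exchangeable $\eta$.

Let $\xi''$ be the average of the $\nu^{\mathbf j}$, which is a design on $\mathcal D$. From $F=\mathcal SF$, Cauchy–Schwarz, and $|\mathcal J|\le(s+1)^q$,

$$\|F\|_\eta^2\le C|\mathcal J|^2\|F\|_{\xi''}^2\le Cs^{2q}\|F\|_{\xi''}^2.$$

Lemma 4 gives the same bound for $|F|^2$.

**Completion.** Take $\xi=(\xi'+\xi'')/2$. Its information matrix dominates half of each of $\mathcal I(\xi')$ and $\mathcal I(\xi'')$. With Proposition 1, this proves (i) and (ii). Applying (ii) to $L_v$ gives $|L_v|^2\le Cs^{2q}\xi(v)$, and summing over $v$ proves (iii). ∎

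### B.7 The order-two example

The queried configurations have the following coordinates.

| Configuration | $u_0$ | $y_0$ | Other nonzero Walsh coefficients |
|---|---|---|---|
| $\varnothing$ | $0$ | $0$ | none |
| $G$ | $1$ | $1$ | none |
| $H_a^0$ | $1$ | $1/2$ | $y_a=1/2$ |
| $H_a^1$ | $0$ | $1/2$ | $y_a=-1/2$ |
| $E_{a,b}$ | $0$ | $1/4$ | $y_a=1/4$, $\ y_b=y_{a+b}=-1/4$ |

Substitution verifies (4). Put $\psi=\chi_b+\chi_{a+b}$ and $M=\chi_a\psi^\top+\psi\chi_a^\top$, so that $\|M\|_{\mathrm F}^2=4m^2$. The pair effects of $L_{E_{a,b}}$ are $-8m^{-2}M_{ii'}$, and its main effects are $-4m^{-2}M_{ii}$. Hence

$$|L_{E_{a,b}}|^2\le32m^{-4}\|M\|_{\mathrm F}^2=128m^{-2}.$$

Expanding (4) also gives $|L_{H_a^t}|=O(m^{-1/2})$ and $|L_\varnothing|,|L_G|=O(1)$. Thus $\sum_v|L_v|\le\sqrt{32}\,m+O(\sqrt m)$, and (3) gives the stated risk.

## Appendix C. Proof of the Saturation Lower Bound

Put

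$$m=\lceil64k\log k\rceil,\qquad p=(\log k/k)^{1/3},\qquad h=\lceil pk\rceil,\qquad\tau=20p\sqrt k.$$

Let $B$ be an $m\times k$ matrix of independent Bernoulli$(p)$ entries, with rows $B_i$ regarded as vectors in $\mathbb R^k$. Define the effects

$$T_t=\{i:B_{it}=0\},\qquad t=1,\dots,k.$$

The configuration $[m]\setminus J$ has incidence row $x_J=\prod_{i\in J}B_i$, with the product taken coordinatewise. We establish three properties, each with probability tending to one.

### C.1 An efficient unrestricted design

The matrix Chernoff bound (Tropp, 2012) states the following. Let $Y_i$ be independent positive semidefinite $k\times k$ matrices of norm at most $L$, and suppose $\sum_i\mathbb EY_i\succeq\mu I$. Then $\sum_iY_i\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8L)}$.

Apply it to $Y_i=B_iB_i^\top\mathbf 1\{\|B_i\|^2\le2pk\}$. The scalar Chernoff bound gives, for large $k$,

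$$\mathbb EY_i\succeq\big(p(1-p)-ke^{-pk/3}\big)I\succeq\tfrac p2I.$$

Thus $B^\top B\succeq(mp/4)I$ with probability at least $1-1/k$. In that case the $T_t$ are distinct, and they form our support $\mathcal K$. The uniform design on the configurations with $|J|=1$ shows that

$$R^\star(\mathcal K)\le4k/p. \tag{6}$$

### C.2 Intersections are small

With probability tending to one,

$$\|x_J\|^2\le2p^2k\quad\text{for }|J|\ge2,\qquad\|x_J\|^2\le12\quad\text{for }|J|\ge4. \tag{7}$$

It suffices to check $|J|=2$ and $|J|=4$. The respective failure probabilities are at most $m^2e^{-p^2k/3}$ and $m^4(kp^4)^{13}=k^{-1/3+o(1)}$.

### C.3 A uniform distance bound

A *label* is one of two things:

- a set $J\subseteq[m]$ with $|J|\le3$, which represents $x_J$ and *involves* the indices in $J$;
- a deterministic vector in $\{0,1\}^k$ with at most 12 ones, which represents itself and involves no index.

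For large $k$ there are fewer than $k^{13}$ labels. Under (7), every incidence row has a label.

Consider a set $A\subseteq[m]$ of size $h$ and a set $\mathcal L$ of at most $k$ labels involving no index of $A$. Let $Z$ be the span of the represented vectors. Call $(A,\mathcal L)$ *bad* if

$$\operatorname{codim}Z\le24h\qquad\text{and}\qquad\operatorname{dist}(B_i,Z)\ge\tau\quad\text{for all }i\in A.$$

We claim that, with probability tending to one, no pair is bad.

Fix a pair and condition on the rows outside $A$. This determines $Z$. If $\operatorname{codim}Z\le24h$, then for $i\in A$, using $h\le2pk$,

$$\mathbb E\operatorname{dist}(B_i,Z)^2\le p^2k+24hp\le49p^2k.$$

By Markov's inequality, the median distance is at most $10p\sqrt k$.

Talagrand's inequality (Talagrand, 1996) states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $r$ with probability at most $4e^{-r^2/4}$. Hence, for large $k$,

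$$\Pr\{\operatorname{dist}(B_i,Z)\ge\tau\}\le4e^{-25p^2k}\le e^{-20p^2k}.$$

The $h$ rows in $A$ are independent. So the pair is bad with probability at most $e^{-20p^3k^2}=k^{-20k}$. There are at most $m^hk^{13k}\le k^{14k}$ pairs, and the claim follows.

### C.4 Every saturated design is inefficient

Fix $B$ satisfying C.1–C.3, and take any design on $k$ configurations. If its incidence matrix $X$ is singular, its risk is infinite. Otherwise let $\gamma_v$ be the distance from row $v$ to the span of the other rows. The corresponding column of $X^{-1}$ has norm $|L_v|=1/\gamma_v$.

Suppose that at least $k/2$ rows have $\gamma_v\ge\tau$. By (7), rows with $|J|\ge2$ have length less than $\tau$. At most one row has $J=\varnothing$. So there are at least $k/2-1$ indices $i$ for which the design contains $[m]\setminus\{i\}$ and the corresponding distance is at least $\tau$.

Label each design row by its set $J$ when $|J|\le3$, and by the row itself otherwise. Each label involves at most three indices. Hence at most $k/8$ indices are involved in more than 24 labels.

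For large $k$ we can therefore choose a set $A$ of $h$ of the indices above, each involved in at most 24 labels. Let $\mathcal L$ consist of the design labels involving no index of $A$. They represent at least $k-24h$ independent rows, so their span $Z$ has codimension at most $24h$.

For $i\in A$, the space $Z$ lies in the span of the design rows other than $B_i$. Thus $\operatorname{dist}(B_i,Z)\ge\tau$. The pair $(A,\mathcal L)$ is bad, which is a contradiction.

More than $k/2$ rows therefore have $|L_v|>1/\tau$. By (3) and (6), every allocation satisfies

$$R(\xi)\ge\Big(\frac k{2\tau}\Big)^2=\frac k{1600p^2}\ge\frac{R^\star(\mathcal K)}{6400\,p}.$$

This proves Theorem 2. ∎
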